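\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\om}{\omega}
\newcommand{\dom}{\,\mathrm{d}\omega}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Gradient training of deep unsupervised Legendre--Galerkin networks:
global convergence for stationary Navier--Stokes flows\\
from zero forcing up to the first bifurcation}
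\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unsupervised Legendre--Galerkin neural network (ULGNet) learns the spectral coefficients of a family of solutions by minimizing the averaged Galerkin residual. For a nonlinear equation, the residual of a single instance can have spurious local minima even if the problem is well posed. We show that training on a connected family of instances can overcome them. We consider the stationary Navier--Stokes equations in two or three dimensions, with a force that depends smoothly on finitely many parameters and vanishes for one of them. The basis is orthonormal in the energy norm, and the ansatz is a gated residual network with frozen random inner weights. We prove that stochastic gradient descent, applied to one block after another, converges from any bounded initial network on compact subsets of the region that is connected to the zero force without meeting a degenerate solution. If this region is the whole parameter domain, then $L$ blocks and batches of size $M$ give the error $\mathcal O(L^{-1/2}+M^{-1/2})$ in addition to the Galerkin error, uniformly for all sufficiently large polynomial degrees. The population gradient flow of all blocks at once also converges, at a logarithmic rate in the depth. Neither a curriculum nor a smallness condition is used. The same theory covers a semilinear problem on which descent for one instance at a time fails for an arbitrarily large fraction of the instances. The main tool is an inequality, obtained by transporting the error in parameter space, which bounds the loss by one of its first variations.
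\end{abstract}

\section{Introduction}
Operator learning aims to replace the repeated solution of a partial differential equation (PDE) by the evaluation of a single neural network. Supervised methods need a database of solutions for this purpose. The unsupervised Legendre--Galerkin neural network (ULGNet) of \cite{CKH} needs none. It maps the parameter $\om$ of the data to the coefficients of a polynomial expansion, and it is trained on the squared Galerkin residual averaged over $\om$.

Ko, Yun and Hong \cite{KYH} proved that this method converges for linear elliptic equations and a fixed polynomial degree. They assumed that the loss is minimized exactly, and they left nonlinear equations open. Exact minimization is also assumed in the error analysis of the finite element version \cite{HKL}. More recently, Qiu, Dahmen and Chen \cite{QDC} showed for several nonlinear equations that a suitable residual loss is equivalent to the error, with the optimization error outside the scope of their analysis. These results describe a network whose loss is small. They do not say whether training finds one.

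For linear equations the loss is convex in the output of the network, and the training of wide networks is fairly well understood \cite{LY,GGN,DBMB}. Results on the optimization of deep residual networks, such as \cite{BEL,HALS,NS}, also concern losses that are convex in the output. For nonlinear equations, convergence to a critical point is known for certain models \cite{ZL}. To go further one has to face an obstacle that comes from the equation and not from the network: the squared residual of a single instance may have local minima that are not solutions. Such minima are studied in \cite{ghost} under the name of ghost states. In Section~\ref{sec:ex} we give a uniquely solvable problem on which they capture the gradient flow. In practice, difficulties of this kind are addressed by curricula and parameter continuation \cite{Kri,Pan,Mou}, which follow the classical continuation method \cite{AG}.

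The purpose of this paper is to show that the defining feature of the ULGNet, namely that one network serves many instances, is itself a remedy. Our main application is the stationary Navier--Stokes system
\begin{equation}\label{NS}
-\Delta u+\nu u+(u\cdot\nabla)u+\nabla\pi=f(x;\om),\quad \dv u=0\quad\text{in }I^d=(-1,1)^d,\qquad u=0\quad\text{on }\partial I^d,
\end{equation}
where $d\in\{2,3\}$ and $\nu\ge0$. The force depends smoothly on $\om\in\Omega=[0,1]^p$ and vanishes at some $\om_0\in\Omega$. The random forces in the experiments of \cite{KYH} have both properties. Consider the set of parameters at which all solutions are nondegenerate, and let $\Omega_*$ be its connected component containing $\om_0$. This is what we mean by the region before the first bifurcation.

We train a gated residual network with frozen random inner weights, one block at a time, on the residual in an orthonormal basis. The samples are uniform on all of $\Omega$ from the first step on. Theorem~\ref{thm:main} shows that the iterates converge, in the average over the steps, on every compact subset of $\Omega_*$. This holds for any bounded initial network, and whatever happens outside $\Omega_*$. If $\Omega_*=\Omega$, then for all large degrees $N$ the last iterate satisfies
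\begin{equation}\label{intro_rate}
\E\|u-u_{N,L}\|^2_{L^2(\Omega;H^1)}\le C\Big(\varepsilon_N^2+\frac1L+\frac1M\Big).
\end{equation}
Here $\varepsilon_N$ is the best polynomial approximation error, $L$ is both the number of neurons and the number of gradient steps, and $M$ is the batch size. The constant depends on the family of forces, including $p$, but not on $N$. Thus \eqref{intro_rate} contains the discretization, approximation, sampling and optimization errors. We know of no earlier global convergence theorem for gradient training on a residual loss that allows the individual instances to have spurious local minima.

The mechanism is as follows. Suppose that the network is correct for small forces and sits in a spurious minimum for large ones. A small change of its output cannot leave that minimum. A small deformation of its \emph{input}, however, moves the interface between the two regions, and this lowers the loss to first order. Theorem~\ref{thm:transport} turns this observation into an inequality that holds for every network, however irregular. The same idea yields three further results. If all blocks follow the gradient flow of the population loss simultaneously, convergence still holds, at a logarithmic rate in the depth (Theorem~\ref{thm:flow}). If the whole family is well posed and the sampling density favors small forces strongly enough, the critical points of an ordinary feed-forward network satisfy a C\'ea-type estimate (Theorem~\ref{thm:cea}). Finally, for fixed $N$, folds at which solutions are born create no second-order traps (Theorem~\ref{thm:fold}), whereas folds at which solutions disappear can do so.

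Several ingredients have precedents. Variations of the independent variable underlie Pohozaev's identity \cite{Poh}. Our exponential weights are of Carleman type, and such weights are used to convexify least-squares functionals in \cite{Kli}. The invasion of a metastable state from a small seed is familiar from bistable fronts \cite{FM} and spatially coupled codes \cite{KRU}. We also use blockwise training of residual networks \cite{HALS,NS}, multiplicative gates \cite{SGS}, fresh random features at each step \cite{Dai}, and the ridgelet representation \cite{SM}.

Section~\ref{sec:prelim} describes the loss, the networks and the training. Section~\ref{sec:abs} contains the convergence analysis for an abstract residual, which is applied to PDEs in Section~\ref{sec:pde}. Section~\ref{sec:ex} treats an explicit example, and Section~\ref{sec:con} discusses the limitations of the results.

\section{Preliminaries and mathematical setting}\label{sec:prelim}
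The parameter domain $\Omega=[0,1]^p$ carries the uniform distribution, and its subsets are called open if they are relatively open. We write $|\cdot|$ for the norm of a Hilbert space and for operator norms, and a dot for the inner product. A vector field $\xi$ on $\Omega$ is \emph{tangent} if $\xi_j(\om)=0$ whenever $\om_j\in\{0,1\}$. The letters $c$ and $C$ denote positive constants whose values may change.

\subsection{Legendre--Galerkin neural network}
Let $V$ be the energy space of an elliptic problem. By the Riesz representation theorem, we write its weak form as
\begin{equation}\label{fixed}
u=T(u,\om),\qquad T:V\times\Omega\to V.
\end{equation}
Let $V_N\subset V$ be the polynomial Galerkin space of degree $N$, and let $P_N$ be the orthogonal projection onto it. We orthonormalize the Legendre--Galerkin basis in $V$, call the result $\{\varphi_j\}$, and identify the elements of $V_N$ with their coefficient vectors. Then $V_N$ becomes a Euclidean space $H$, and the Galerkin residual is
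\[
R(u,\om)=R_N(u,\om)=u-P_NT(u,\om),\qquad u\in H.
\]
Its components are the weak residuals tested with the functions $\varphi_j$. For a map $\alpha:\Omega\to H$ and a set $K\subset\Omega$, we put
\begin{equation}\label{loss}
\ell(u,\om)=|R(u,\om)|^2,\qquad \LL_K(\alpha)=\int_K\ell(\alpha(\om),\om)\dom,\qquad \LL=\LL_\Omega .
\end{equation}
Apart from the choice of basis, $\LL$ is the population loss of \cite{KYH}. Training uses only $\LL$, while $\LL_K$ serves to measure the error. We write $\nabla\ell$ and $\nabla^2\ell$ for derivatives in $u$, and $\partial_\om\ell$ for the gradient in $\om$ at fixed $u$.

\subsection{Residual neural networks}
A \emph{random neuron} is a function
\[
\phi(\om)=\frac{\tanh(w\cdot\om+b)}{(1+|w|)^2},
\]
where $(w,b)\in\R^{p+1}$ has the density $\varpi(w,b)=c_p(1+|w|+|b|)^{-p-2}$. The function $\phi$ and its first two derivatives are bounded by $1$. The inner weights $(w,b)$ are not trained.

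Let $Y=\R^p\times\R\times H$. We denote by $\mm(\om)$ the diagonal matrix with entries $\om_j(1-\om_j)$. We also let it act on $Y$, where it leaves the last two components unchanged. A \emph{block} with neuron $\phi$ and trainable weight $\theta=(\tau,\gamma,\beta)\in Y$, $|\theta|\le\frac12$, transforms a map $\alpha:\Omega\to H$ into
\begin{equation}\label{block}
(\TT_{\phi,\theta}\,\alpha)(\om)=\big(1+\gamma\phi(\om)\big)\,\alpha\big(\om+\phi(\om)\mm(\om)\tau\big)+\phi(\om)\beta .
\end{equation}
It consists of a residual update of the input, a scalar gate and a skip connection to the output. For $\theta=0$ it is the identity. A network of depth $L$ is a composition of $L$ blocks, and their evaluation costs $\mathcal O(L(p+\dim H))$ operations.

The map $\om\mapsto\om+\xi(\om)$ with $\xi=\phi\,\mm\tau$ is a diffeomorphism of $\Omega$ that preserves each face. Indeed, it maps $\Omega$ into itself, and $\xi$ is tangent with $|D\xi|\le\frac58$. The preimage of $z\in\Omega$ is the fixed point of the contraction $\om\mapsto\mathrm{proj}_\Omega(z-\xi(\om))$.

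We shall use the following form of the ridgelet representation \cite{SM}. From now on $s=3p+8$.

\begin{lemma}\label{lem:ridge}
For every $Z\in C^s(\Omega;Y)$ there is a function $a:\R^{p+1}\to Y$ such that
\[
Z(\om)=\E\big[\phi(\om)\,a(w,b)\big],\qquad |a(w,b)|\le C(1+|w|)^{-p-2}\|Z\|_{C^s},
\]
where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
Extend $Z$ by higher-order reflections and a fixed cutoff to a compactly supported $C^s$ function on $\R^p$. Fix a nonzero function $0\le\psi\in C_c^\infty(1,2)$ and set
\[
a_0(w,b)=\int\widehat Z(tw)\psi(t)e^{-itb}\,\mathrm dt .
\]
Every derivative of $\widehat Z$ decays to order $s$. Integrating by parts up to $p+2$ times, we obtain
\[
(1+|b|)^{p+2}|a_0(w,b)|\le C(1+|w|)^{p+2-s}\|Z\|_{C^s}.
\]
Away from the origin, the Fourier transform of $\tanh$ is $-i\pi/\sinh(\pi t/2)$. Integration in $b$ and then in $w$ therefore gives
\[
\iint a_0(w,b)\tanh(w\cdot\om+b)\,\mathrm db\,\mathrm dw=c_\psi Z(\om),\qquad
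c_\psi=\int\frac{-i\pi\psi(t)}{\sinh(\pi t/2)}\Big(\frac{2\pi}t\Big)^p\mathrm dt\ne0 .
\]
The function $a=(1+|w|)^2\varpi^{-1}\operatorname{Re}(a_0/c_\psi)$ has the required properties.
\end{proof}

\subsection{Problem formulation}\label{sec:train}
Let $X=(\xi,\kappa,h):\Omega\to Y$ be continuous, with $\xi$ tangent and of class $C^1$. We define
\begin{equation}\label{dX}
d_X(u,\om)=\nabla\ell\cdot(\kappa u+h)-\xi\cdot\partial_\om\ell-\ell\,\dv\xi,\qquad
\DD_\alpha[X]=\int_\Omega d_X(\alpha(\om),\om)\dom .
\end{equation}
If $\alpha$ is bounded and belongs to $W^{1,1}$, the chain rule and the divergence theorem give
\begin{equation}\label{firstvar}
\DD_\alpha[X]=\int_\Omega\nabla\ell(\alpha(\om),\om)\cdot\big(D\alpha\,\xi+\kappa\alpha+h\big)\dom .
\end{equation}
In particular, $\theta\mapsto\DD_\alpha[\phi\,\mm\theta]$ is the derivative of $\LL(\TT_{\phi,\theta}\alpha)$ at $\theta=0$. We sample this derivative in the form \eqref{dX}, which contains no derivative of the network.

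\medskip\noindent\textbf{Blockwise training.} Fix a step size $\eta$, a batch size $M$ and a radius $r$. Let $\Pi_r$ be the projection of $H$ onto the ball $\{|u|\le r\}$. Start from any measurable $\alpha_0$ with $|\alpha_0|\le r$, for instance $\alpha_0=0$. At step $k$, draw a new neuron $\phi_k$ and new uniform samples $\om^1,\dots,\om^M$, all independent. Define $\widehat g_k\in Y$ and $\alpha_{k+1}$ by
\begin{equation}\label{sgd}
\widehat g_k\cdot\theta=\frac1M\sum_{i=1}^Md_{\phi_k\mm\theta}\big(\alpha_k(\om^i),\om^i\big)\quad(\theta\in Y),\qquad
\alpha_{k+1}=\Pi_r\,\TT_{\phi_k,-\eta\widehat g_k}\,\alpha_k .
\end{equation}
In other words, each block is initialized as the identity and receives one stochastic gradient step. The projection keeps the network bounded, as the output activation does in \cite{KYH}.

\medskip\noindent\textbf{Simultaneous training.} Draw independent neurons $\phi_1,\dots,\phi_L$. For $\Theta=(\theta_1,\dots,\theta_L)$, let
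\begin{equation}\label{flow}
\alpha_\Theta=\TT_{\phi_1,\theta_1}\cdots\TT_{\phi_L,\theta_L}\,0,\qquad \dot\Theta=-\nabla_\Theta\LL(\alpha_\Theta),\qquad\Theta(0)=0 .
\end{equation}
No projection is used here, and the flow is considered as long as all $|\theta_l|<\frac12$.

\medskip
Our objective is to bound the distance between the solution of \eqref{fixed} and the networks produced by these two procedures.

\section{Abstract convergence analysis}\label{sec:abs}
In this section $H$ is any finite-dimensional Euclidean space and $R\in C^2(H\times\Omega;H)$. We make two assumptions, which are verified for PDEs in Sections~\ref{sec:pde} and~\ref{sec:ex}.

\medskip\noindent\textbf{Assumption A.} There are constants $\Lambda_0$ and $r$ such that, for all $\om\in\Omega$,
\begin{enumerate}[({A}1)]
\item $|D_uR|+|D_uR\,u|+|\partial_\om R|\le\Lambda_0(1+|R|)$ for all $u\in H$;
\item $R$ and its first two derivatives are bounded by $\Lambda_0$ for $|u|\le2r+1$;
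\item $R\cdot D_uR\,u\ge0$ for $|u|\ge r$.
\end{enumerate}

\noindent\textbf{Assumption B.} There are a connected open set $\UU\subset\Omega$, a nonempty open set $O\subset\UU$, a constant $\Lambda\ge\Lambda_0$, and a map $\alpha^*:\UU\to H$ with $R(\alpha^*(\om),\om)=0$ and $\|\alpha^*\|_{C^s}\le\Lambda$. For all $u\in H$, with $e=u-\alpha^*(\om)$,
\begin{enumerate}[(B1)]
\item $|e|\le\Lambda|R|$ if $\om\in\UU$;
\item $|\partial_\om R+D_uR\,D\alpha^*|+|D_uR\,e|\le\Lambda|R|$ if $\om\in\UU$;
\item $R\cdot D_uR\,e\ge\Lambda^{-1}|R|^2$ if $\om\in O$.
\end{enumerate}

Conditions (B1) and (B2) express well-posedness on $\UU$. They allow $\ell(\cdot,\om)$ to have any number of spurious local minima. Only (B3) excludes such minima, and it is imposed on a set $O$ that may be arbitrarily small.

We fix a compact set $K\subset\UU$. The constants in this section depend only on $p$, $r$, $\Lambda$, $\UU$, $O$ and $K$. They do not depend on the dimension of $H$.

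\subsection{The transport inequality}
We first construct a vector field whose sources lie in $O$ and which is strongly compressive elsewhere.

\begin{lemma}\label{lem:field}
There are $\chi\in C^\infty(\Omega;\R^p)$, compactly supported in $\UU$, and $0\le\kappa\in C^\infty(\Omega)$, compactly supported in $O$, such that $\xi=\mm\chi$ satisfies
\[
S(\xi,\kappa):=-\dv\xi-2\Lambda|\xi|+2\Lambda^{-1}\kappa\ \ge\ \mathbf 1_K\quad\text{on }\Omega .
\]
\end{lemma}
\begin{proof}
Call a pair $(\xi,\kappa)$ of this form admissible if $S\ge0$ on $\Omega$. Let $P$ be the set of points of $\UU$ at which $S>0$ for some admissible pair. Since $S$ is superadditive and positively homogeneous, and $K$ is compact, it suffices to show that $P=\UU$. The set $P$ is open, and the choice $\xi=0$ shows that it contains $O$. As $\UU$ is connected, it remains to prove that $P$ is closed in $\UU$.

Let $\bar\om\in\UU$ lie in the closure of $P$. Choose $\varrho>0$ such that $\overline{B}(\bar\om,2\varrho)\cap\Omega\subset\UU$, and choose $z\in P\cap(0,1)^p$ with $|z-\bar\om|<\varrho$. There are an admissible pair $(\xi_0,\kappa_0)$ and an open ball $B_z$ about $z$ on whose closure $S(\xi_0,\kappa_0)>0$. Put
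\[
v_j(\om)=\om_j(1-\om_j)(\om_j-z_j)^3,\qquad q(\om)=v(\om)\cdot(\om-z)\ge0 .
\]
If $q(\om)=0$, then $\om_j\in\{0,z_j,1\}$ for each $j$, and so $v(\om)=0$. The derivative $\partial_jv_j$ vanishes at $\om_j=z_j$ and is negative at $\om_j\in\{0,1\}$. Hence $\dv v<0$ at every zero of $q$ other than $z$. By compactness, there is $k>0$ such that
\[
2k\varrho^{-4}q-\dv v-2\Lambda|v|>0\quad\text{on }\Omega\setminus B_z .
\]
Let $\zeta=\exp\big(-k/(\varrho^2-|\om-z|^2)\big)$ for $|\om-z|<\varrho$, and $\zeta=0$ otherwise. Then
\[
S(\zeta v,0)\ge\zeta\,\big(2k\varrho^{-4}q-\dv v-2\Lambda|v|\big).
\]
Outside $B_z$, the right-hand side is nonnegative, and it is positive where $\zeta>0$. Adding a large multiple of $(\xi_0,\kappa_0)$ to $(\zeta v,0)$ gives an admissible pair with $S(\bar\om)>0$.
\end{proof}

The next theorem provides one variation that decreases the loss of every network which is not yet correct on $K$.

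\begin{theorem}\label{thm:transport}
Under Assumption B, there is $Z\in C^s(\Omega;Y)$ with $\|Z\|_{C^s}\le C$ such that
\begin{equation}\label{transport}
\LL_K(\alpha)\le\DD_\alpha[\mm Z]
\end{equation}
for every bounded measurable map $\alpha:\Omega\to H$.
\end{theorem}
\begin{proof}
Take $\chi$, $\kappa$ and $\xi$ from Lemma~\ref{lem:field}. Set $h=-D\alpha^*\xi-\kappa\alpha^*$, extended by zero outside $\UU$, and let $Z=(\chi,\kappa,h)$. Outside $\UU$ we have $d_{\mm Z}=0$. For $\om\in\UU$ and $u=\alpha^*(\om)+e$, the definition \eqref{dX} gives
\[
d_{\mm Z}(u,\om)=2\kappa\,R\cdot D_uR\,e-2R\cdot\big(\partial_\om R+D_uR\,D\alpha^*\big)\xi-|R|^2\dv\xi .
\]
By (B2) and (B3), this is at least $S(\xi,\kappa)|R|^2\ge\mathbf 1_K\,\ell$. We put $u=\alpha(\om)$ and integrate.
\end{proof}

The field $Z$ involves the unknown solution. It appears only in the analysis, where it shows that the gradient cannot be small while $\LL_K$ is large.

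\subsection{Blockwise training}
For a neuron $\phi$, define $g_\phi(\alpha)\in Y$ by $g_\phi(\alpha)\cdot\theta=\DD_\alpha[\phi\,\mm\theta]$. The iterates may develop very steep interfaces. The following lemma shows that these do not restrict the step size.

\begin{lemma}\label{lem:smooth}
Assume {\rm(A2)}. If $\alpha$ is measurable, $|\alpha|\le r$ and $|\theta|\le\frac12$, then
\[
\big|\LL(\TT_{\phi,\theta}\alpha)-\LL(\alpha)-g_\phi(\alpha)\cdot\theta\big|\le C|\theta|^2,
\]
where $C$ depends only on $p$, $r$ and $\Lambda_0$.
\end{lemma}
\begin{proof}
Let $\xi=\phi\,\mm\tau$ and $\Psi=(\mathrm{id}+\xi)^{-1}$. The substitution $\om=\Psi(z)$ gives
\[
\LL(\TT_{\phi,\theta}\alpha)=\int_\Omega\ell\Big(\alpha(z)+\phi(\Psi(z))\big(\gamma\alpha(z)+\beta\big),\,\Psi(z)\Big)\det D\Psi(z)\,\mathrm dz .
\]
Since $\|\xi\|_{C^2}\le C|\theta|$ and $|D\xi|\le\frac58$, we have, uniformly in $z$,
\[
\Psi=z-\xi(z)+\mathcal O(|\theta|^2),\qquad\det D\Psi=1-\dv\xi(z)+\mathcal O(|\theta|^2),\qquad\phi(\Psi)=\phi(z)+\mathcal O(|\theta|).
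\]
The first argument of $\ell$ stays in the ball of radius $2r+1$. By (A2) and Taylor's formula, the integrand equals $\ell(\alpha(z),z)+d_{\phi\mm\theta}(\alpha(z),z)+\mathcal O(|\theta|^2)$.
\end{proof}

\begin{theorem}\label{thm:sgd}
Let Assumptions A and B hold. There is $\eta_0>0$, depending only on $p$, $r$ and $\Lambda_0$, with the following property. Let $0<\eta\le\eta_0$ and $L,M\ge1$, and put
\[
\delta=\frac1{\eta L}+\frac\eta M .
\]
Then, for every measurable $\alpha_0$ with $|\alpha_0|\le r$, the iterates \eqref{sgd} satisfy
\begin{equation}\label{local}
\frac1L\sum_{k=0}^{L-1}\E\|\alpha_k-\alpha^*\|^2_{L^2(K)}\le C\delta^{1/2}.
\end{equation}
If $\UU=\Omega$, then
\begin{equation}\label{global}
\E\|\alpha_L-\alpha^*\|^2_{L^2(\Omega)}\le C\delta .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:ridge} to the field $Z$ of Theorem~\ref{thm:transport}. The representation may be differentiated under the expectation, because $a$ and $\|\phi\|_{C^2}$ are bounded. Hence, for every bounded measurable $\alpha$,
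\begin{equation}\label{dominance}
\LL_K(\alpha)\le\DD_\alpha[\mm Z]=\E_\phi\big[g_\phi(\alpha)\cdot a\big]\le C\big(\E_\phi|g_\phi(\alpha)|^2\big)^{1/2}.
\end{equation}

By (A2), we have $|d_{\phi\mm\theta}(u,\om)|\le C|R(u,\om)||\theta|$ for $|u|\le r$. It follows that $|\widehat g_k|\le C$. Moreover, given $\alpha_k$ and $\phi_k$, the vector $\widehat g_k$ has mean $g_{\phi_k}(\alpha_k)$ and variance at most $C\LL(\alpha_k)/M$. By (A3), the function $\ell(\cdot,\om)$ is nondecreasing along rays outside the ball of radius $r$, so $\Pi_r$ does not increase the loss. For small $\eta_0$, Lemma~\ref{lem:smooth} therefore gives
\[
\E\big[\LL(\alpha_{k+1})\,\big|\,\alpha_k\big]\le\LL(\alpha_k)-\frac\eta2\,\E_\phi|g_\phi(\alpha_k)|^2+\frac{C_0\eta^2}M\LL(\alpha_k),
\]
where $C_0=C_0(p,r,\Lambda_0)$. We may assume that $C_0\eta_0^2\le1$. Put $x_k=\E\LL(\alpha_k)$ and $y_k=\E\LL_K(\alpha_k)$. By \eqref{dominance} and Jensen's inequality,
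\begin{equation}\label{recursion}
x_{k+1}\le x_k-c\eta\,y_k^2+\frac{C_0\eta^2}Mx_k .
\end{equation}
Since $0\le x_k\le\Lambda_0^2$, summation gives $L^{-1}\sum_{k<L}y_k^2\le C\delta$. Now \eqref{local} follows from the Cauchy--Schwarz inequality and (B1).

If $\UU=\Omega$, we take $K=\Omega$, so that $y_k=x_k$. Let $x_*=2C_0\eta/(cM)$. If $x_k\le x_*$, then $x_{k+1}\le2x_*$. If $x_k>x_*$, then $x_{k+1}\le x_k-\frac12c\eta x_k^2$, and hence $1/x_{k+1}\ge1/x_k+\frac12c\eta$. Consequently $x_L\le\max\{2x_*,2/(c\eta L)\}$, and (B1) gives \eqref{global}.
\end{proof}

\subsection{Simultaneous training}
One may ask whether convergence depends on the order in which \eqref{sgd} treats the blocks. We now show that the plain gradient flow also succeeds. The reason is that a very deep network keeps many outer blocks whose composition is close to the identity.

\begin{lemma}\label{lem:window}
Assume {\rm(A1)}. There is $\sigma_0\in(0,\frac14]$ such that, if $\sigma:=\sum_{j\le m}|\theta_j|\le\sigma_0$, then for all $l\le m$ and $\vartheta\in Y$,
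\[
\big|\nabla_{\theta_l}\LL(\alpha_\Theta)\cdot\vartheta-\DD_{\alpha_\Theta}[\phi_l\mm\vartheta]\big|\le C\sigma|\vartheta|\big(1+\LL(\alpha_\Theta)\big).
\]
\end{lemma}
\begin{proof}
Let $\alpha'$ be the network formed by the blocks $m+1,\dots,L$. Then
\[
\alpha_\Theta=G_m\,(\alpha'\circ\Phi_m)+A_m,
\]
where $(\Phi_0,G_0,A_0)=(\mathrm{id},1,0)$ and
\[
(\Phi_j,G_j,A_j)=(\Phi_{j-1},G_{j-1},A_{j-1})+\phi_j(\Phi_{j-1})\,\big(\mm(\Phi_{j-1})\tau_j,\ G_{j-1}\gamma_j,\ G_{j-1}\beta_j\big).
\]
Here $|G_j|\le e^\sigma$. The increment is linear in $\theta_j$, and as a function of the previous state it is bounded in $C^2$ by $C|\theta_j|$. We drop the index $m$, and denote by a dot the derivative with respect to $\theta_l$ in the direction $\vartheta$. Differentiating the recursion and applying the discrete Gronwall inequality, we obtain
\[
\|(\Phi,G,A)-(\mathrm{id},1,0)\|_{C^2}\le C\sigma,\qquad
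\|(\dot\Phi,\dot G,\dot A)-\phi_l\mm\vartheta\|_{C^1}\le C\sigma|\vartheta| .
\]
By the chain rule, $\dot\alpha_\Theta=D\alpha_\Theta\,\xi+\kappa\alpha_\Theta+h$, where
\[
\xi=(D\Phi)^{-1}\dot\Phi,\qquad\kappa=\frac{\dot G-DG\,\xi}G,\qquad h=\dot A-DA\,\xi-\kappa A .
\]
The field $\xi$ is tangent, because $\Phi$ preserves the faces of $\Omega$ for all values of the weights. Thus \eqref{firstvar} gives $\nabla_{\theta_l}\LL\cdot\vartheta=\DD_{\alpha_\Theta}[X]$ with $X=(\xi,\kappa,h)$. For small $\sigma_0$, the estimates above imply $\|X-\phi_l\mm\vartheta\|_{C^1}\le C\sigma|\vartheta|$. It remains to note that (A1) and \eqref{dX} give, for every $X'$ as in \eqref{dX},
\begin{equation}\label{Dbound}
|\DD_\alpha[X']|\le C\big(1+\LL(\alpha)\big)\|X'\|_{C^1}.\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{thm:flow}
Let Assumptions A and B hold, and let $L$ be sufficiently large. With probability at least $1-CL^{-1/4}$ over the neurons, there is a time $t\le1$ at which the flow \eqref{flow} satisfies
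\[
\|\alpha_{\Theta(t)}-\alpha^*\|^2_{L^2(K)}\le C(\log L)^{-1/2}.
\]
If $K=\UU=\Omega$, this bound persists as long as the flow is defined.
\end{theorem}
\begin{proof}
Let $Z$ and $a$ be as in the proof of Theorem~\ref{thm:sgd}. Put $a_l=a(w_l,b_l)$, $Z_m=m^{-1}\sum_{l\le m}\phi_la_l$ and $m_0=\lceil\sqrt L\rceil$. The summands are independent and identically distributed with mean $Z$. By Lemma~\ref{lem:ridge}, they are bounded in the Hilbert space $H^{p+2}(\Omega;Y)$, which embeds in $C^1(\Omega;Y)$ with a constant depending only on $p$. Doob's inequality for the reverse martingale $(Z_m)$ shows that
\[
\sup_{m_0\le m\le L}\|Z_m-Z\|_{C^1}\le L^{-1/8}
\]
with probability at least $1-CL^{-1/4}$. We work on this event.

Along the flow we have $\LL\le\LL(0)\le\Lambda_0^2$. Let $\lambda(t)=\int_0^t|\dot\Theta|$ be the length of the trajectory. Then $\sum_{l\le m}|\theta_l|\le\sqrt m\,\lambda$. We apply Lemma~\ref{lem:window} with $\vartheta=a_l/m$ and sum over $l\le m$. The resulting direction in the weight space has norm at most $Cm^{-1/2}$. Together with \eqref{transport} and \eqref{Dbound}, this gives
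\begin{equation}\label{window}
\LL_K\le C_1\big(m^{-1/2}|\nabla_\Theta\LL|+\sqrt m\,\lambda+L^{-1/8}\big)\qquad\text{if }m_0\le m\le L\text{ and }\sqrt m\,\lambda\le\sigma_0 .
\end{equation}
Set $\epsilon=3\Lambda_0(\log L)^{-1/2}$ and $\lambda_m=\epsilon/\sqrt m$. For large $L$ we have $L^{-1/8}\le\epsilon\le\sigma_0$.

Suppose that $\LL_K>3C_1\epsilon$ at all times $t\le1$ for which the flow is defined. By \eqref{window}, at these times
\[
\dot\lambda=|\nabla_\Theta\LL|\ge\epsilon\sqrt m\qquad\text{whenever }\lambda\le\lambda_m\text{ and }m_0\le m\le L .
\]
The flow exists while $\lambda\le\lambda_{m_0}\le\frac14$, so $\lambda$ reaches $\lambda_{m_0}$ by the time $1/m_0$. Since $\mathrm d\LL/\mathrm d\lambda=-|\nabla_\Theta\LL|$, the loss has then decreased by at least
\[
\sum_{m=m_0}^{L-1}\epsilon\sqrt m\,(\lambda_m-\lambda_{m+1})\ge\epsilon^2\sum_{m=m_0}^{L-1}\frac1{2(m+1)}\ge\frac{\epsilon^2\log L}5>\Lambda_0^2
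\]
for large $L$. This is impossible, so $\LL_K\le3C_1\epsilon$ at some time $t\le1$. The assertions follow from (B1) and the monotonicity of $\LL$ along the flow.
\end{proof}

\subsection{Critical points of feed-forward networks}
The first layer of an ordinary network can deform the input only affinely. This is enough if the sampling density is chosen suitably. Consider a feed-forward network of any depth and width,
\[
\alpha(\om)=W^n\sigma\big(\cdots\sigma(W^1\om+b^1)\cdots\big)+b^n,\qquad\sigma\in C^1(\R).
\]
Let $\mathcal S(\alpha)$ be the linear space of maps obtained by varying $(W^n,b^n)$. Let $\rho_k$ be the probability density on $\Omega$ proportional to $e^{-k(\om_1+\dots+\om_p)}$.

\begin{theorem}\label{thm:cea}
Let Assumptions A and B hold with $\UU=\Omega$ and $0\in O$. Put $\kappa=\frac12\Lambda(p+1)$ and $h^*=D\alpha^*\om+\kappa\alpha^*$. There is $k_0$, independent of the network, such that the following holds for $k\ge k_0$. Suppose that the weights of $\alpha$ are a critical point of $\int_\Omega\ell(\alpha(\om),\om)\rho_k\dom$, and that
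\[
\epsilon:=\min_{v\in\mathcal S(\alpha)}\|h^*-v\|_{C(\Omega)}\le\frac1{4\Lambda}.
\]
Then $\|\alpha-\alpha^*\|_{L^2(\rho_k)}\le4\Lambda^2\epsilon$.
\end{theorem}
\begin{proof}
Write $e=\alpha-\alpha^*$, and let $J$ be the weighted loss. We integrate by parts as in \eqref{firstvar}. The boundary term is nonnegative, since the field $\om$ never points into $\Omega$. By (B2) and (B3),
\[
\int_\Omega\nabla\ell\cdot(De\,\om+\kappa e)\rho_k\dom\ge\int_\Omega\Big((k-2\Lambda)|\om|-p+(p+1)\mathbf 1_O-2\Lambda\kappa\mathbf 1_{\Omega\setminus O}\Big)\ell\,\rho_k\dom .
\]
As $|\om|$ is bounded below on $\Omega\setminus O$, the right-hand side is at least $J$ for large $k$. Scaling $W^1$ produces the variation $D\alpha\,\om$, and the last layer produces all of $\mathcal S(\alpha)$, including $\alpha$. The first variation vanishes in these directions. With a minimizing $v$, condition (A1) thus gives
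\[
J\le\int_\Omega\nabla\ell\cdot(v-h^*)\rho_k\dom\le2\Lambda\epsilon\,(J^{1/2}+J).
\]
Hence $J^{1/2}\le4\Lambda\epsilon$, and we conclude by (B1).
\end{proof}

Under this sampling, a critical point can be poor only if its features fail to approximate one fixed smooth function, just as for a linear equation.

\section{Application to nonlinear elliptic PDEs}\label{sec:pde}
We return to \eqref{fixed} and write $R_\infty(u,\om)=u-T(u,\om)$ for $u\in V_\infty=V$. A solution is \emph{nondegenerate} if $D_uR_\infty$ is invertible there. Suppose that for some $\om_0\in\Omega$ there is exactly one solution, and that it is nondegenerate. As in the introduction, $\Omega_*$ is the component containing $\om_0$ of the set of parameters at which all solutions are nondegenerate.

\subsection{Main theorem and convergence of approximate solutions}
We first derive (B1) and (B2). The argument follows the classical work of Foias and Temam \cite{FT} and of Brezzi, Rappaz and Raviart \cite{BRR}.

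\begin{proposition}\label{prop:galerkin}
Let the spaces $V_N$ be nested, with dense union. Let $T$ be smooth, with all derivatives bounded on bounded sets, and let $T(u_j,\om_j)\to T(u,\om)$ whenever $u_j\rightharpoonup u$ and $\om_j\to\om$. Suppose that Assumption A holds uniformly in $N$, and that
\begin{equation}\label{coercive}
|u|\le C\big(1+|R_N(u,\om)|\big)\qquad\text{for all }N\le\infty,\ u\in V_N,\ \om\in\Omega.
\end{equation}
Then $\Omega_*$ is open, and there is a unique solution $u(\om)$ for each $\om\in\Omega_*$.

Let $\UU$ be open with compact closure in $\Omega_*$. For large $N$, there is a branch $\alpha^*$ of Galerkin solutions on $\UU$ that is bounded in $C^s$ and satisfies {\rm(B1)}, {\rm(B2)} and
\begin{equation}\label{quasi}
|u(\om)-\alpha^*(\om)|\le C\,|u(\om)-P_Nu(\om)|,
\end{equation}
all with constants independent of $N$.
\end{proposition}
\begin{proof}
By \eqref{coercive} and the weak-to-strong continuity of $T$, the solutions form a compact subset of $V\times\Omega$. The implicit function theorem then shows that the parameters with only nondegenerate solutions form an open set, on which the number of solutions is locally constant. This proves the first assertion, and also that $u(\om)$ is smooth.

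The operators $D_uT(u(\om),\om)$ are compact and depend continuously on $\om$. Hence $(I-P_N)D_uT(u(\om),\om)\to0$ in norm, uniformly on $\overline\UU$. Consider the map $v\mapsto v-P_NT(v,\om)$ on $V$. At $v=u(\om)$, its derivative has a uniformly bounded inverse for large $N$, and its value $(I-P_N)u(\om)$ tends to zero uniformly. By the inverse function theorem, there is $\varrho>0$, independent of $N$ and $\om$, such that this map is uniformly bi-Lipschitz on the ball $B(u(\om),\varrho)$ and has a zero $\alpha^*(\om)$ there. This zero lies in $V_N$. We obtain \eqref{quasi}, and (B1) within the ball. Implicit differentiation gives the bound in $C^s$.

Outside the ball we have $|R_N|\ge c$ for large $N$. Otherwise there would be $N_j\to\infty$, $\om_j\to\bar\om\in\overline\UU$ and $v_j\in V_{N_j}$ with $R_{N_j}(v_j,\om_j)\to0$ and $|v_j-u(\om_j)|\ge\varrho$. By \eqref{coercive}, a subsequence of $(v_j)$ converges weakly. It converges strongly because $v_j=P_{N_j}T(v_j,\om_j)+o(1)$. Its limit would be a second solution at $\bar\om$, which is impossible. Together with \eqref{coercive}, this lower bound gives (B1) everywhere.

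For $|R_N|\ge1$, condition (B2) follows from (A1). For $|R_N|\le1$, the argument of $R_N$ lies in a bounded set. Both terms in (B2) vanish at $e=0$ and are Lipschitz on bounded sets, so they are at most $C|e|\le C|R_N|$.
\end{proof}

For the system \eqref{NS}, let $V$ consist of the divergence-free fields in $H^1_0(I^d)^d$, with the inner product $\int(\nabla u:\nabla v+\nu u\cdot v)\dx$. Let $V_N$ be the subspace of polynomial fields of degree at most $N$ in each variable. Define $B(u,v)\in V$ and $F(\om)\in V$ by
\[
(B(u,v),w)_V=\int_{I^d}(u\cdot\nabla)v\cdot w\dx,\qquad(F(\om),w)_V=\langle f(\cdot\,;\om),w\rangle .
\]
Then $T(u,\om)=F(\om)-B(u,u)$. We write $u_{N,k}$ and $u_{N,\Theta}$ for the velocity fields with coefficients $\alpha_k$ and $\alpha_\Theta$.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $\nu\ge0$. Let $f\in C^\infty(\Omega;H^{-1}(I^d)^d)$ vanish at some $\om_0\in\Omega$, and fix $r>4\max_\Omega|F|$. There is $\eta_0>0$ with the following property. For every compact set $K\subset\Omega_*$, there are $N_0$, $L_0$ and $C$ such that the statements below hold for all $N\ge N_0$, with $\varepsilon_N=\|u-P_Nu\|_{L^2(K;V)}$.
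\begin{enumerate}[\rm(i)]
\item For $0<\eta\le\eta_0$, all $L,M\ge1$ and every measurable $\alpha_0$ with $|\alpha_0|\le r$, blockwise training satisfies
\[
\frac1L\sum_{k=0}^{L-1}\E\|u-u_{N,k}\|^2_{L^2(K;H^1)}\le C\varepsilon_N^2+C\Big(\frac1{\eta L}+\frac\eta M\Big)^{1/2}.
\]
\item If in addition $K=\Omega_*=\Omega$, then
\[
\E\|u-u_{N,L}\|^2_{L^2(\Omega;H^1)}\le C\Big(\varepsilon_N^2+\frac1{\eta L}+\frac\eta M\Big).
\]
\item For $L\ge L_0$, with probability at least $1-CL^{-1/4}$, simultaneous training reaches at some time $t\le1$ a network with
\[
\|u-u_{N,\Theta(t)}\|^2_{L^2(K;H^1)}\le C\big(\varepsilon_N^2+(\log L)^{-1/2}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We check the hypotheses of Proposition~\ref{prop:galerkin}. Smooth, compactly supported, divergence-free fields are dense in $V$, and on a cube each of them is the curl of a smooth, compactly supported potential. Divide this potential by $\prod_i(1-x_i^2)^2$, approximate the quotient in $C^2$ by polynomials, multiply back and take the curl. This shows that $\bigcup_NV_N$ is dense.

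Integration by parts gives $|B(u,v)|\le\|u\|_{L^4}\|v\|_{L^4}$, and $V$ embeds compactly in $L^4$. Hence $T$ has the required smoothness and continuity. Since $(B(u,u),u)_V=0$, the residual $R=u+P_NB(u,u)-P_NF$ satisfies
\[
|u|\le|R|+|F|,\qquad D_uR\,u=2R-u+2P_NF,\qquad|D_uR|\le1+C|u| .
\]
These relations imply \eqref{coercive} and (A1), and (A2) holds because $R$ is quadratic in $u$. They also give $R\cdot D_uR\,u\ge|R|(|R|-3|F|)$, which is nonnegative for $|u|\ge4|F|$. This is (A3). At $\om_0$ the only solution is $u=0$, and its linearization is the identity.

Choose a connected open set $\UU$ that contains $K$ and $\om_0$ and has compact closure in $\Omega_*$. Proposition~\ref{prop:galerkin} provides $\alpha^*$ together with (B1) and (B2). To prove (B3), let $J=D_uR(\alpha^*(\om),\om)$. Since $|\alpha^*|\le|F|$, we have $|J-I|\le\frac15$ on a neighborhood $O\subset\UU$ of $\om_0$ that does not depend on $N$. At $u=\alpha^*+e$,
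\[
R=Je+P_NB(e,e),\qquad D_uR\,e=2R-Je .
\]
For $\om\in O$, the first identity gives $R\cdot e\ge\frac45|e|^2$, and therefore $|Je|\le\frac65\cdot\frac54|R|=\frac32|R|$. The second identity then gives $R\cdot D_uR\,e\ge\frac12|R|^2$.

Assumptions A and B thus hold uniformly for $N\ge N_0$. The three assertions follow from Theorems~\ref{thm:sgd} and~\ref{thm:flow} and the estimate \eqref{quasi}.
\end{proof}

\begin{remark}
Taking $\eta=\eta_0$ in (ii) gives \eqref{intro_rate}. Neither training procedure needs to know $\om_0$, $K$ or $\Omega_*$. If $\Omega_*=\Omega$ and $\om_0=0$, then Theorem~\ref{thm:cea} also applies to \eqref{NS}, uniformly for $N\ge N_0$.
\end{remark}

\subsection{Analysis beyond the first bifurcation}
We now fix $N$ and ask which degenerate solutions can obstruct training. The following result concerns the optimality conditions and not a particular algorithm.

\begin{definition}\label{def:stationary}
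A uniformly bounded sequence of measurable maps $\alpha_k:\Omega\to H$ is \emph{asymptotically second-order stationary} if
\[
\DD_{\alpha_k}[(\xi,0,0)]\to0,\qquad\int_\Omega\nabla\ell\cdot\beta\dom\to0,\qquad\liminf_{k\to\infty}\int_\Omega\nabla^2\ell\,[\beta,\beta]\dom\ge0
\]
for every tangent field $\xi\in C^1$ and every continuous $\beta:H\times\Omega\to H$. The integrands are evaluated at $(\alpha_k(\om),\om)$.
\end{definition}

These are limiting forms of the conditions that hold when no small residual block, placed before or after the network, lowers the loss.

A zero of $R$ is called a \emph{forward fold} in the direction $v\in\R^p$ if the kernels of $D_uR$ and of its transpose are spanned by single vectors $z$ and $\psi$, respectively, and
\begin{equation}\label{fold}
\big(\psi\cdot D_u^2R[z,z]\big)\big(\psi\cdot\partial_\om R\,v\big)<0 .
\end{equation}
At such a point, two solutions are born as the parameter moves in the direction $v$.

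\begin{theorem}\label{thm:fold}
Let $R\in C^2$ satisfy {\rm(B3)} on $O$. Let $\Sigma=\{\bar\om+tv:0\le t\le1\}\subset(0,1)^p$ with $\bar\om\in O$. Suppose that every zero of $R$ with parameter in $\Sigma$ is nondegenerate or is a forward fold in the direction $v$. Then every asymptotically second-order stationary sequence satisfies $\LL_{\mathcal V}(\alpha_k)\to0$ for some neighborhood $\mathcal V$ of $\Sigma$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the compact set of points $(u,\om)$ with $|u|\le\sup_k\|\alpha_k\|_\infty$, $\nabla\ell=0$ and $\nabla^2\ell\ge0$. We claim that, for some $C$,
\begin{equation}\label{onesided}
v\cdot\partial_\om\ell\le C\ell\qquad\text{at all points of $\Gamma$ with $\om$ sufficiently close to $\Sigma$.}
\end{equation}
If not, there is a convergent sequence $(u_j,\om_j)\in\Gamma$, with limit over $\Sigma$, along which $v\cdot\partial_\om\ell>j\ell$. Then $R\ne0$ and $R\to0$ along this sequence. Since $D_uR^TR=0$, each Jacobian has a unit null vector $z_j$. The limit is therefore a degenerate zero, and hence a forward fold. Along a subsequence, $z_j\to z$ and $R/|R|\to\psi$, where $z$ and $\psi$ span the two kernels. At $(u_j,\om_j)$ we have
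\[
2R\cdot D_u^2R[z_j,z_j]=\nabla^2\ell\,[z_j,z_j]\ge0,\qquad2R\cdot\partial_\om R\,v=v\cdot\partial_\om\ell>0 .
\]
Dividing by $|R|$ and passing to the limit contradicts \eqref{fold}. This proves the claim.

Let $\mathcal V$ be the $\varrho$-neighborhood of $\Sigma$. We take $\varrho$ so small that $\mathcal V\subset(0,1)^p$, that \eqref{onesided} holds over $\mathcal V$, and that $B(\bar\om,\varrho)\subset O$. Given any subsequence, pass to a further one along which the laws of $(\alpha_k(\om),\om)$ converge weakly to a measure $\mu$. The choice $\beta=\nabla\ell$ shows that $\nabla\ell=0$ on the support of $\mu$. Localized choices of $\beta$ show that $\nabla^2\ell\ge0$ there. Thus $\mu$ is supported in $\Gamma$.

Let $\bar\ell$ and $\bar d$ be the conditional means of $\ell$ and $\partial_\om\ell$ under $\mu$, given $\om$. Both are bounded. The first condition in Definition~\ref{def:stationary} says that $\bar d$ is the distributional gradient of $\bar\ell$. Hence $\bar\ell$ is Lipschitz, and by \eqref{onesided} its derivative in the direction $v$ is at most $C\bar\ell$ almost everywhere in $\mathcal V$. By (B3), $\bar\ell=0$ on $O$. Gronwall's inequality on the lines parallel to $\Sigma$ now gives $\bar\ell=0$ on $\mathcal V$. Therefore $\LL_{\mathcal V}(\alpha_k)\to\int_{\mathcal V}\bar\ell\dom=0$.
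\end{proof}

\section{An explicit example}\label{sec:ex}
In this section we compare training on one instance with training on a family, for a problem in which all states can be computed by hand. Let $\Omega=[0,1]$, let $c>3$ and $a\ge0$ be fixed, and consider
\begin{equation}\label{example}
-u''+u=\om\,q(u)\quad\text{in }I,\qquad u'(\pm1)=0,\qquad q(y)=c\big(2+\tanh(y-a)\big).
\end{equation}
We take $V=H^1(I)$ and let $V_N$ consist of the polynomials of degree at most $N$.

\begin{proposition}\label{prop:example}
Let $a=0$.
\begin{enumerate}[\rm(i)]
\item For every $\om\in[0,1]$, problem \eqref{example} has a unique solution, and it is nondegenerate. The three conclusions of Theorem~\ref{thm:main} hold with $K=\Omega$, provided that $r$ is large enough.
\item For every $\om>1/c$ and every $N$, the gradient flow of $\ell(\cdot,\om)$ that starts at $0$ converges to a strict local minimum with positive loss.
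\end{enumerate}
\end{proposition}
\begin{proof}
Put $\rho_\om(y)=y-\om q(y)$. For $\om>0$, this function is negative on $(-\infty,0]$, is convex on $[0,\infty)$, and tends to infinity. It therefore has exactly one zero $y_\om$, and $\rho_\om'(y_\om)>0$. The last two facts also hold for $\om=0$. A solution satisfies $u''=\rho_\om(u)$, so $\rho_\om(\max u)\le0\le\rho_\om(\min u)$. Hence $u\equiv y_\om$. The linearization $-\partial_x^2+\rho'_\om(y_\om)$ is invertible, and so $\Omega_*=\Omega$.

Here $T(u,\om)=\om(1-\partial_x^2)^{-1}q(u)$, with the Neumann inverse. Since $H^1(I)$ embeds compactly in $C(\bar I)$, the map $T$ has the smoothness and continuity required in Proposition~\ref{prop:galerkin}. The functions $q$, $q'$ and $yq'(y)$ are bounded, and therefore so are $T$, $\partial_\om T$, $D_uT$ and $D_uT\,u$. This gives \eqref{coercive}, and Assumption A for large $r$. For small $\om$ we have $|D_uT|\le\frac15$ for all $u$. Then $|D_uR\,e-R|\le\frac25|e|\le\frac12|R|$, which implies (B3). Now (i) follows as in the proof of Theorem~\ref{thm:main}.

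For a constant function $u\equiv y$, the residual is the constant $\rho_\om(y)$. The operator $D_uR$ is symmetric and multiplies constants by $\rho'_\om(y)$. The gradient flow thus remains constant in $x$ and solves $\dot y=-2\rho_\om(y)\rho'_\om(y)$. If $c\om>1$, both factors are negative on $(y_-,0]$, where
\[
y_-=y_-(\om)=-\operatorname{arcosh}\sqrt{c\om},\qquad\rho_\om'(y_-)=0 .
\]
So the flow converges to $y_-$. Since $\rho_\om(y_-)<0$ and $q''(y_-)>0$, the Hessian at this point satisfies
\[
\nabla^2\ell\,[v,v]=2|D_uR\,v|^2-2\om\rho_\om(y_-)q''(y_-)\int_Iv^2\dx>0\qquad\text{for }v\ne0 .\qedhere
\]
\end{proof}

For $c=100$, descent on one instance at a time fails for $99\%$ of the instances. The network, trained on the average of the same losses and started from the same initial value, converges in $L^2$ on the whole family. The example also shows why some hypotheses of our kind are needed.

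\begin{remark}[The easy instances cannot be omitted]
Keep $a=0$, but restrict the parameter to $[2/c,1]$. All instances remain well posed. However, the smooth map $\alpha(\om)=y_-(\om)$ has positive loss and satisfies $\nabla\ell=0$. By \eqref{firstvar}, all its first variations vanish, so no inequality of the form \eqref{transport} can hold.
\end{remark}

\begin{remark}[A branch that ends can create a trap]
Let $a=3$. The function $q-yq'$ decreases on $(0,3)$ from a positive value to $-c$, so it has exactly one zero $y_f$ there. The constant solutions $y\in[0,y_f]$ form a branch over $[0,\om_f]$, where
\[
\om_f=y_f/q(y_f)=1/q'(y_f)<1 .
\]
Let $\alpha$ follow this branch for $\om\le\om_f$. For $\om>\om_f$, let $\alpha(\om)$ be the solution $y<y_f$ of $\om q'(y)=1$. This map is absolutely continuous. On $(-\infty,3)$ the function $\rho_{\om_f}$ is concave with maximum $0$, so $\rho_\om(\alpha(\om))<0$ for $\om>\om_f$. The computation above shows that $\nabla\ell=0$ and $\nabla^2\ell\ge0$ along $\alpha$. Thus the constant sequence $\alpha_k=\alpha$ satisfies Definition~\ref{def:stationary}, although its loss is positive on $(\om_f,1]$. In particular, Theorem~\ref{thm:fold} is false without a condition on the degenerate zeros.
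\end{remark}

\section{Conclusion}\label{sec:con}
We have proved that gradient training of a gated residual ULGNet converges for the stationary Navier--Stokes equations on the well-posed region connected to the zero force. The bounds include the optimization error and are uniform for large polynomial degrees. The individual instances need not have a benign loss. It is enough that they are connected, through well-posed problems, to an open set of instances that do.

The results have limitations. The constants depend on the number of parameters and on the stability of the equation, and the exponential weights in Lemma~\ref{lem:field} can make them very large. The polynomial rate is proved for blockwise training with the gradient estimator \eqref{sgd}. For simultaneous training, we have treated only the population loss and obtained a logarithmic rate. Spurious minima within the well-posed region have been exhibited for \eqref{example} but not for \eqref{NS}. Finally, classical continuation also solves the instances in $\Omega_*$, and we claim no advantage in cost over it. What we show is that gradient descent on the averaged loss achieves this without being given a path.

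It would be interesting to obtain a polynomial rate for simultaneous training, and to decide whether stochastic gradient descent crosses the forward folds of Theorem~\ref{thm:fold} at a rate independent of $N$.

\end{document}
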